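# Tight Lower Bounds for Graph Neural Tangent Kernel via Functional Transcendence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning with the Graph Neural Tangent Kernel (GNTK) starts by building the $n\times n$ kernel matrix of $n$ graphs with $N$ nodes each. Jiang, Man, Song, Yu and Zhuo [JMS+22] build it exactly in $n^2N^{\omega+o(1)}$ operations, and build a sketched version faster. We determine how far these running times can be improved, for algorithms that use arithmetic and elementary functions on exact numbers. For $n=N^a$ weighted graphs, feature dimension between $3$ and $N$, and any fixed architecture with at least two aggregations, the optimal cost of the exact GNTK is
$$n\cdot N^{\omega(1,1,1+a)+o(1)}.$$
The lower bound is unconditional. It holds on every open set of inputs, and it applies to GNTK regression even if the kernel matrix is never formed. We also determine the exact number of transcendental operations needed, and show that the sketched algorithm evaluates its kernel optimally, up to $N^{o(1)}$, when the sketch size and feature dimension lie between $3$ and $\sqrt N$. Our bounds can exceed the combined size of the input and output by a polynomial factor. The proof uses the Ax–Schanuel theorem to turn the kernel's internal angles into free variables of any circuit that computes it.

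## 1 Introduction

The GNTK [DHS+19] is the neural tangent kernel [JGH18] of an infinitely wide graph neural network. It replaces training by one kernel regression, but each kernel entry compares all nodes of one graph with all nodes of another, in every layer.

Consider a network with $L$ aggregations, each followed by $R$ ReLU layers, and node features of dimension $d$. Jiang et al. [JMS+22] write the aggregation as two matrix products and then compress these with sketches of size $b$. Their running time is
$$O(n^2)\cdot\big(\mathcal T_{\rm mat}(N,N,d)+L\cdot\mathcal T_{\rm mat}(N,N,b)+LR\cdot N^2\big),\tag{1}$$
and the same bound with $b=N$ holds for the exact kernel. Each term is a cost per pair of graphs, multiplied by the number of pairs. This suggests the following question:

<p align="center"><i>How much of the work can be shared among the pairs of graphs?</i></p>

Standard lower bound methods do not answer it, for two reasons. First, the $n^2$ computations are far from independent. For small $d$ they depend on only $O(nN^2)$ input numbers, so there is no room to plant $n^2$ separate matrix products in the input. Second, the readout sums each $N\times N$ block to one number, and an algorithm need not compute the summands.

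We proceed in two steps. 1) The GNTK recursion takes an arccosine for each pair of nodes in each layer. We show that any circuit for the GNTK can be modified, without adding nonlinear gates, so that it computes the recursion with a new variable added to each of these angles. This supplies $\Theta(LRn^2N^2)$ new inputs. 2) We find a direct sum of rectangular matrix multiplication tensors among the third derivatives of the resulting function.

For $d\ge3$, our results are as follows.

- **ReLU layers.** Exactly $LR\binom{nN}{2}$ transcendental operations are necessary and sufficient for the GNTK. The sketched GNTK needs at least $LR\binom n2N^2$ of them for every $b\ge3$. Hence (1) is optimal up to $N^{o(1)}$ for $b,d\le\sqrt N$.
- **Aggregation.** For the exact kernel, batching lowers the cost of one aggregation to $O(n\cdot\mathcal T_{\rm mat}(N,N,nN))$. For weighted graphs and $L\ge 2$ this exponent is optimal. The exact algorithm of [JMS+22] attains it, for polynomially many graphs, if and only if $\omega=2$.
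- **Features.** The first term can be lowered to $\mathcal T_{\rm mat}(nN,d,nN)$, and for the exact kernel this exponent is also optimal.

All of the lower bounds hold for the single number $y^\top\mathsf K^{-1}y$ as well as for the kernel matrix $\mathsf K$. They concern exact evaluation of the two kernels, and do not restrict algorithms that only approximate them.

## 2 Related work

**Computing tangent kernels.** The ReLU formulas are due to Cho and Saul [CS09], and the GNTK recursion to Du et al. [DHS+19]. Fully connected and convolutional tangent kernels have fast approximate feature maps [ZHA+21]. Alman, Chu, Schild and Song [ACSS20] prove conditional hardness of multiplying by a tangent kernel matrix. We know of no earlier unconditional lower bound for the GNTK beyond its input and output size.

**Circuits with exponentials and logarithms.** The closest work is by Saha, Xu, Ye and Yu [SXYY26]. They show that a transformer with $L$ layers, $H$ heads and embedding dimension $\Omega(N)$ needs $LHN^{\omega-o(1)}$ gates if $\omega>2$. They combine differentiation [BS83], truncation of power series [Str73] and the asymptotic sum inequality [Sch81], and our second step follows that plan. Their matrices are planted among $\Theta(LHN^2)$ input variables. The large matrices in our reduction do not occur in the input. Lin and Myrisiotis [LM26] show that circuit bounds which hold on all open sets also hold for machines that branch on real values.

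**Counting irrational operations.** Shamos and Yuval [SY76] show by analytic continuation that the mean distance of a planar point set needs a quadratic number of square roots. Ja'Ja' [JaJ81] and Grigoriev, Singer and Yao [GSY95] count the root extractions and exponentiations needed for algebraic functions. Our Theorem 5.5 is a result of this kind for nested transcendental functions. Lemma 5.2 is a geometric form of the structure theorem for elementary functions [Ax71, Ris79]. What we add is its use as a size-preserving reduction, which gives lower bounds on arithmetic work as well.

**Notations.** $\mathcal T_{\rm mat}(p,q,r)$ is the arithmetic cost of multiplying a $p\times q$ matrix by a $q\times r$ matrix. The exponent of $\mathcal T_{\rm mat}(N^a,N^b,N^c)$ is $\omega(a,b,c)$, and $\omega=\omega(1,1,1)$. We write $\circ$ for the entrywise product and $\mathrm i=\sqrt{-1}$. Throughout, $n\ge2$, $N\ge3$, $d\ge3$ and $3\le b\le N$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

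## 3 Preliminaries

**Definition 3.1 (Circuit).** A circuit of size $s$ is a sequence of gates $g_j=\varphi_j(\ell_j)$, $j=1,\dots,s$. Each $\ell_j$ is a complex affine combination of inputs and earlier gates. Each $\varphi_j$ is one of
$$z^2,\qquad 1/z,\qquad \sqrt z,\qquad \exp z,\qquad \log z .$$
Gates of the last two kinds are *transcendental*. Outputs are affine combinations of inputs and gates. A circuit is evaluated near a real base point at which the arguments of all reciprocals, roots and logarithms are nonzero, using any holomorphic branches. It *computes* a function if it agrees with it on some real neighborhood of the base point.

Linear operations are free, which only strengthens the lower bounds. A product takes two gates and a quotient three. A trigonometric or inverse trigonometric function takes $O(1)$ gates, one of them transcendental. The base point is arbitrary, so by [LM26, Theorem 3.3] our size bounds also hold, up to a constant factor, for the branching machines studied there.

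**Fast matrix multiplication.** Let $\langle p,q,r\rangle=\sum_{i\le p,\,j\le q,\,k\le r}x_{ij}y_{jk}z_{ik}$. A complex tensor has *border rank* at most $s$ if it is a limit of tensors of rank at most $s$. These tensors form an algebraic set [BCS97]. The *asymptotic rank* of $T$ is $\lim_k\operatorname{rank}(T^{\otimes k})^{1/k}$. Let $\mathcal M(p,q,r)$ be the asymptotic rank of $\langle p,q,r\rangle$.

**Fact 3.2 ([Sch81, Str88]; see [BCS97]).** Asymptotic rank is at most border rank, and neither increases under restriction. The direct sum of $k$ copies of $\langle p,q,r\rangle$ has asymptotic rank $k\mathcal M(p,q,r)$. The function $\mathcal M$ is symmetric and nondecreasing, and multiplying one argument by an integer $k$ multiplies it by at most $k$. Finally, $\mathcal M(p,q,r)=N^{\omega(\log_Np,\,\log_Nq,\,\log_Nr)}$.

The following recent bound extends $\omega\le9/4$ [Ope26]. We use it only to evaluate upper bounds.

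**Fact 3.3 ([Uzn26, Corollary 1.2]).** $\omega(1,1,k)=2$ for $0\le k\le\frac12$, and $\omega(1,1,k)\le1+k+\frac1{4k}$ for $k\ge\frac12$.

**Functional transcendence.** We need the following case of Ax's theorem.

**Theorem 3.4 ([Ax71]).** If holomorphic germs $\lambda_1,\dots,\lambda_\kappa$ in $x=(x_1,\dots,x_\nu)$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\lambda_1,\dots,\lambda_\kappa,e^{\lambda_1},\dots,e^{\lambda_\kappa})\ge\kappa+\operatorname{rank}(\partial\lambda_j/\partial x_i).$$

For all but countably many $c\in\mathbb C$, the germs $cx_1,\dots,cx_\nu,\lambda_1,\dots,\lambda_\kappa$ also satisfy the hypothesis. Applying the theorem to them and discarding the $\nu$ generators $e^{cx_i}$ gives
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x,\lambda_1,\dots,\lambda_\kappa,e^{\lambda_1},\dots,e^{\lambda_\kappa})\ge\nu+\kappa.\tag{2}$$

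## 4 The exact and sketched GNTK

We use the GNTK of [DHS+19, JMS+22] with scaling factors $c_u=1$ and $c_\phi=2$ and the plain sum readout. We write it on the disjoint union $V=V_1\cup\dots\cup V_n$ of the node sets.

Let $A=\operatorname{diag}(A_1,\dots,A_n)$. Each $A_i$ is symmetric with unit diagonal, and its off-diagonal entries are the edge weights. Let $H\in\mathbb R^{nN\times d}$ have the features $h_u$ as rows. Let $S=\operatorname{diag}(S_1,\dots,S_n)$, where $S_i\in\mathbb R^{b\times N}$ is the sketch of graph $i$. We consider three settings, each with an input $x$ and an aggregation matrix $M$.

- *Weighted:* $x=(A,H)$ and $M=A$.
- *Edgeless:* $x=H$ and $M=I$. Lower bounds here apply to every algorithm for unweighted graphs.
- *Sketched:* $x=(A,H,S)$ and $M=AS^\top S$. The sketches are real inputs, as for the Gaussian sketches of [JMS+22].

Put $D=LR$ and $\Sigma_0=K_0=HH^\top$. Layer $k=1,\dots,D$ consists of the first two operations below.

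**Aggregate operation.** If $R$ divides $k-1$, let $P_k=M\Sigma_{k-1}M^\top$ and $Q_k=MK_{k-1}M^\top$. Otherwise let $P_k=\Sigma_{k-1}$ and $Q_k=K_{k-1}$.

**Combine operation.** For $u\ne v$, let
$$r_k(u,v)=\sqrt{P_k(u,u)P_k(v,v)-P_k(u,v)^2},\qquad\theta_k(u,v)=\arccos\frac{P_k(u,v)}{\sqrt{P_k(u,u)P_k(v,v)}}.$$
Both are zero on the diagonal. With $w_k(u,v)=1-\theta_k(u,v)/\pi$, set
$$\Sigma_k=w_k\circ P_k+r_k/\pi,\qquad K_k=w_k\circ Q_k+\Sigma_k.\tag{3}$$
If $z\sim\mathcal N(0,P_k)$ and $\phi$ is the ReLU, then $\Sigma_k=2\,\mathbb E[\phi(z)\phi(z)^\top]$ and $w_k=2\,\mathbb E[\dot\phi(z)\dot\phi(z)^\top]$ [CS09].

**ReadOut operation.** The kernel matrix is $\mathsf K_{ij}(x)=\sum_{u\in V_i,v\in V_j}K_D(u,v)$.

Let $\mathcal D$ be the set of inputs for which the rows of $MH$ are pairwise linearly independent.

**Lemma 4.1 (Generic inputs).** In each setting, $\mathcal D$ is open, dense and connected. On $\mathcal D$ we have $0<\theta_k(u,v)<\pi$ for all $u\neq v$, the recursion is real-analytic, and $\mathsf K$ is positive definite.

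The proof is in Appendix A.

**Definition 4.2.** A *GNTK circuit* is a circuit that computes one of $\mathsf K(x)$, $\mathsf K(x)^{-1}y$ and $y^\top\mathsf K(x)^{-1}y$. In the last two cases the labels $y\in\mathbb R^n$ are additional inputs.

By density, we may assume that the base point has $x\in\mathcal D$. The *reference circuit* follows the recursion literally and then, if needed, performs Gaussian elimination. It has one transcendental gate for each layer and each unordered pair of distinct nodes:
$$\mathrm i\,\theta_k(u,v)=\log\frac{P_k(u,v)+\mathrm i\,r_k(u,v)}{\sqrt{P_k(u,u)P_k(v,v)}}.\tag{4}$$

## 5 Optimal GNTK construction via shifted circuits

### 5.1 Running time analysis

The upper bound comes from batching the products in [JMS+22]. Here we count all operations, including linear ones.

**Proposition 5.1 (Batching).** The exact kernel matrix can be computed in
$$O\big(\mathcal T_{\rm mat}(nN,d,nN)+Ln\cdot\mathcal T_{\rm mat}(N,N,nN)+LR\cdot n^2N^2\big)$$
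operations. For $L=1$, the middle term can be replaced by $n\cdot\mathcal T_{\rm mat}(N,N,d)$.

*Proof.* Compute $HH^\top$ as one product. For a symmetric $nN\times nN$ matrix $Z$, block row $i$ of $AZ$ is $A_i$ times an $N\times nN$ matrix, and $AZA^\top=A(AZ)^\top$. So an aggregation takes $O(n)$ such products. Each use of (3), and the readout, costs $O(n^2N^2)$. If $L=1$, compute $AH$ first and then $P_1=Q_1=(AH)(AH)^\top$. ∎

### 5.2 Shifting the angles

To a transcendental gate $j$ attach the pair $(\lambda_j,\zeta_j)$, which is $(\ell_j,g_j)$ for an exponential and $(g_j,\ell_j)$ for a logarithm. In both cases $\zeta_j=e^{\lambda_j}$.

*Shifting* a circuit by a small complex vector $t$ replaces each gate $\exp\ell_j$ by $\exp(\ell_j-t_j)$ and each gate $\log\ell_j$ by $\log\ell_j+t_j$. Later gates use the shifted values. Call $t$ *admissible* if $\sum_jm_jt_j=0$ for every integer vector $m$ such that $\sum_jm_j\lambda_j$ is constant in the unshifted circuit.

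**Lemma 5.2 (Shifts preserve identities).** Every polynomial identity among the inputs and gates of a circuit remains true, near the base point, after any sufficiently small admissible shift.

Let $\mathcal P$ be the set of all unordered pairs of distinct nodes in the weighted and edgeless settings. In the sketched setting, let $\mathcal P$ contain only the pairs from different graphs. For $\tau\in\mathbb C^{D\times\mathcal P}$, let $\mathsf K(x;\tau)$ be the result of the recursion with
$$w_k(u,v)=1-\theta_k(u,v)/\pi+\tau_k(u,v)\qquad\text{for }\{u,v\}\in\mathcal P.$$
This is a symmetric matrix, holomorphic near $(x,0)$ for each $x\in\mathcal D$.

**Lemma 5.3 (The angles are independent, and each affects the kernel).** Let $\mathcal O\subseteq\mathcal D$ be nonempty and open.

1. If an integer combination $\sum_{k,\{u,v\}}m_k(u,v)\theta_k(u,v)$, over all pairs of distinct nodes, is constant on $\mathcal O$, then $m_k(u,v)=0$ for all $k$ and all $\{u,v\}\in\mathcal P$.
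2. If $\frac{d}{d\varepsilon}\mathsf K(x;\varepsilon\tau)\big|_{\varepsilon=0}=0$ for all $x\in\mathcal O$, then $\tau=0$.

We prove these lemmas in Appendices B and C. They give the central reduction.

**Lemma 5.4 (Angles become inputs).** For every GNTK circuit there is a linear map $\tau\mapsto t(\tau)$ such that, for small $\tau$, the circuit shifted by $t(\tau)$ computes the same expression with $\mathsf K(x;\tau)$ in place of $\mathsf K(x)$.

*Proof.* Place the given circuit and the reference circuit side by side on the same inputs. Let $\Lambda$ be the $\mathbb Q$-span, modulo constants, of all $\lambda_j$ in the combined circuit. Every $\mathbb Q$-linear map $\eta:\Lambda\to\mathbb C$ gives an admissible shift $t_j=\eta(\lambda_j)$.

Take a basis for the span of the $\mathrm i\theta_k(u,v)$ with $\{u,v\}\notin\mathcal P$. By Lemma 5.3(1), it remains independent when we add all $\mathrm i\theta_k(u,v)$ with $\{u,v\}\in\mathcal P$. Extend it to a basis of $\Lambda$. Define $\eta_\tau(\mathrm i\theta_k(u,v))=-\mathrm i\pi\tau_k(u,v)$ for pairs in $\mathcal P$, and let $\eta_\tau$ vanish on the rest of the basis.

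The resulting shift is linear in $\tau$. By (4), it makes the reference circuit compute with $\mathsf K(x;\tau)$. By Lemma 5.2, the outputs of the two circuits remain equal. ∎

### 5.3 Lower bound analysis

We start with the last term of (1).

**Theorem 5.5 (Transcendental gates).** In the weighted and edgeless settings, the minimum number of transcendental gates in a GNTK circuit is exactly $LR\binom{nN}2$. In the sketched setting it is at least $LR\binom n2N^2$.

*Proof.* Suppose there are fewer than $D|\mathcal P|$ such gates. Then $t(\tau)=0$ for some $\tau\ne0$, so replacing $\mathsf K(x)$ by $\mathsf K(x;\varepsilon\tau)$ does not change the output. Each of the three outputs determines the kernel matrix as $y$ ranges over an open set. Thus $\mathsf K(x;\varepsilon\tau)=\mathsf K(x)$, which contradicts Lemma 5.3(2). The reference circuit attains $LR\binom{nN}2$. ∎

For the other two terms, let $T(x)$ be the tensor of third derivatives of
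$$F(x,\tau)=\mathbf 1^\top\mathsf K(x;\tau)\mathbf 1$$
in all the variables $(x,\tau)$, taken at $(x,0)$. The next two lemmas are proved in Appendix D.

**Lemma 5.6 (Small circuits give small border rank).** If there is a GNTK circuit of size $s$, then $T(x)$ has border rank at most $6s$ for every $x\in\mathcal D$.

**Lemma 5.7 (Hidden matrix products).** Each of the following is a limit of restrictions of tensors $T(x)$ with $x\in\mathcal D$.

1. In the weighted setting with $L\ge2$: the direct sum of $\lfloor n/2\rfloor$ copies of $\langle\lfloor N/2\rfloor,\lfloor N/2\rfloor,\lceil n/2\rceil N\rangle$.
2. In the weighted and edgeless settings: $\langle\lfloor nN/2\rfloor,d-2,\lceil nN/2\rceil\rangle$.

We can now state the main result.

**Theorem 5.8 (Main theorem).** In the weighted setting with $L\ge2$, every GNTK circuit has size
$$\Omega\big(\mathcal M(nN,d,nN)+n\cdot\mathcal M(N,N,nN)+LR\cdot n^2N^2\big).$$
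For $L=1$, and in the edgeless setting, the bound holds without the middle term.

Consequently, let $n=N^{a+o(1)}$, $d=N^{c+o(1)}$ and $LR=N^{o(1)}$, with $a,c\ge0$ fixed. The optimal cost of the kernel matrix of weighted graphs is $N^{E+o(1)}$, where
$$E=\begin{cases}\omega(1+a,c,1+a),&L=1,\\[2pt] \max\{\omega(1+a,c,1+a),\ a+\omega(1,1,1+a)\},&L\ge2.\end{cases}$$
In particular, $E=a+\omega(1,1,1+a)$ when $L\ge2$ and $c\le1$.

*Proof.* Let the circuit have size $s$. By Lemma 5.6, the tensors in Lemma 5.7 have border rank at most $6s$. Their dimensions, and the number of copies, are within a factor $3$ of those in the statement. Fact 3.2 gives the first two terms, and Theorem 5.5 gives the third.

Proposition 5.1 matches the exponent. For $L=1$, its term $n\cdot\mathcal T_{\rm mat}(N,N,d)$ is dominated, since $\langle nN,d,nN\rangle$ restricts to the direct sum of its $n$ diagonal blocks $\langle N,d,N\rangle$. For $c\le1$, splitting into block rows gives $\omega(1+a,c,1+a)\le a+\omega(1,1,1+a)$. ∎

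**Corollary 5.9 (Comparison with [JMS+22]).** In parts 1 and 2, use the parameters above with $L\ge2$, $a>0$ and $c\le1$.

1. The optimal exponent satisfies $2a+2\le E\le2a+2+\frac1{4(1+a)}$. The exponent $2a+\omega$ of the exact algorithm of [JMS+22] equals $E$ if and only if $\omega=2$.
2. For $a\le8$, the optimal exponent of GNTK regression is also $E$.
3. For $b,d\le\sqrt N$ and all $n,L,R$, the running time (1) is within a factor $N^{o(1)}$ of optimal for the sketched kernel.

*Proof.* Put $h(k)=\omega(1,1,k)-k-1$. This function is nonnegative and convex [LR83], and $h(k)\le1/(4k)$ for $k\geq 1$ by Fact 3.3. The two exponents in part 1 are $2a+2+h(1+a)$ and $2a+2+h(1)$. A nonnegative convex function that tends to zero is nonincreasing, and is strictly decreasing wherever it is positive. So the exponents agree exactly when $h(1)=0$.

For part 2, solving the linear system costs $n^{\omega+o(1)}$, and $a\omega\le9a/4\le2a+2$. For part 3, Fact 3.3 bounds (1) by $LRn^2N^{2+o(1)}$, which matches Theorem 5.5. ∎

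## 6 Conclusion

For exact evaluation on weighted graphs, batching the matrix products is the only saving in the exponent that is available across pairs of graphs. No arccosine can be saved. Sketching makes aggregation cheaper, but the sketched kernel still requires $\Omega(LRn^2N^2)$ operations.

Two gaps remain. The aggregation bound differentiates with respect to edge weights, so for $0/1$ graphs our upper and lower bounds may differ by a factor of up to $N^{1/(4+4a)+o(1)}$. For the sketched kernel, we have not determined the exponent for large $b$, and our bound does not cover circuits that are correct only for sketches with discrete entries.

## Appendix

Appendix A treats generic inputs. Appendix B proves that shifts preserve identities. Appendix C proves the two properties of the angles. Appendix D bounds and then computes the third derivatives.

## A Generic inputs

*Proof of Lemma 4.1.* The complement of $\mathcal D$ is a real algebraic set. We show that it has codimension at least $2$, which makes $\mathcal D$ open, dense and connected. Fix $u\ne v$.

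- The rows $A_u,A_v$ are dependent only if $u,v$ lie in one graph, $A_{uv}=\pm1$, and $A_{vp}=A_{uv}A_{up}$ for its other nodes $p$. This has codimension $N-1\ge2$.
- Suppose they are independent. In the sketched setting, the corresponding rows of $M$ are dependent only if $SA_u$ and $SA_v$ are, because $S^\top$ is injective on the range of $S$. This condition on $S$ has codimension at least $b-1\ge2$.
- Suppose the two rows of $M$ are independent. Then $H$ maps linearly onto all possible pairs of rows $u,v$ of $MH$. Dependent pairs have codimension $d-1\ge2$.

On $\mathcal D$, the matrix $P_1$ is the Gram matrix of pairwise independent vectors. Suppose $P_k$ is the Gram matrix of pairwise independent vectors $z_u$. The functions $\xi\mapsto\phi(\langle\xi,z_u\rangle)$ fail to be differentiable on distinct hyperplanes, so they are linearly independent. Hence $\Sigma_k\succ0$. Since the rows of $M$ are pairwise independent, $P_{k+1}$ is again the Gram matrix of pairwise independent vectors. By induction all angles lie in $(0,\pi)$, and analyticity follows.

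The Schur product theorem shows inductively that $w_k\circ Q_k\succeq0$. So $K_D\succeq\Sigma_D\succ0$, and $\mathsf K\succ0$. ∎

## B Shifts preserve identities

*Proof of Lemma 5.2.* Let $x\in\mathbb C^\nu$ denote all the inputs, and let $x_0$ be the base point. Write $g(x;t)\in\mathbb C^s$ for the shifted gate values, and put $z_0=(x_0,g(x_0;0))$. The admissible shifts form a complex vector space. Its dimension $\kappa$ is the largest number of the $\lambda_j$ that are $\mathbb Q$-independent modulo constants.

Let $Z\subseteq\mathbb C^{\nu+s}$ be the Zariski closure of the points $(x,g(x;0))$, with $x$ in a small polydisc around $x_0$. It is irreducible, because holomorphic functions on a polydisc form an integral domain. Its function field contains $x$ and all $\lambda_j$ and $\zeta_j$. By (2), $\dim Z\ge\nu+\kappa$.

Regard $\ell_j,\lambda_j,\zeta_j$ as affine functions on $\mathbb C^{\nu+s}$. Near $z_0$, use the principal logarithm to define
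$$t_j(z)=\lambda_j(z)-\lambda_j(z_0)-\operatorname{Log}\frac{\zeta_j(z)}{\zeta_j(z_0)}.$$
These functions recover $t$ from the point $(x,g(x;t))$. Therefore
$$\Gamma=\{(x,g(x;t)):\ (x,t)\text{ near }(x_0,0),\ t\text{ admissible}\}$$
is a complex manifold of dimension $\nu+\kappa$.

We claim that $Z\subseteq\Gamma$ near $z_0$. Let $z=(x,g)\in Z$ be close to $z_0$. It satisfies the equation $g_j=\ell_j^2$, $g_j\ell_j=1$ or $g_j^2=\ell_j$ of each algebraic gate, and closeness to $z_0$ fixes the sign of each root. At a transcendental gate, the definition of $t_j(z)$ is the equation of the shifted gate. Induction over the gates gives $g=g(x;t(z))$.

Next, let $m$ range over a finite basis of the lattice of integer vectors for which $\sum_jm_j\lambda_j$ is constant. Both $\sum_jm_j\lambda_j$ and $\prod_j\zeta_j^{m_j}$ are constant in the unshifted circuit. After clearing denominators these are polynomial identities, so they hold on $Z$. It follows that $\sum_jm_jt_j(z)\in2\pi\mathrm i\,\mathbb Z$. This sum is small near $z_0$, so it is zero. Thus $t(z)$ is admissible, which proves the claim.

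An irreducible complex variety has the same local dimension at every point. So near $z_0$, the set $Z$ is an analytic subset of the manifold $\Gamma$ of full dimension, and hence equals $\Gamma$ there. Every polynomial identity of the unshifted circuit holds on $Z$, and therefore on $\Gamma$. ∎

## C Independence of the angles

### C.1 One pair of isolated nodes

For $M=I$ we have $\theta_k(u,v)=f^{k-1}(\angle(h_u,h_v))$, where $f^j$ is the $j$-th iterate of the map defined by
$$\cos f(\vartheta)=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi .$$
The right side equals $1$ at $\vartheta=0$ and has derivative $-(1-\vartheta/\pi)\sin\vartheta$. Also, $\sin\vartheta-\vartheta\cos\vartheta$ is positive on $(0,\pi)$ and is $O(\vartheta^3)$. Hence $f(0)=0$, $f$ is analytic on $(0,\pi)$ with $0<f(\vartheta)<\vartheta$, and $f(\vartheta)/\vartheta\to1$ as $\vartheta\to0$.

**Lemma C.1.** If $\sum_{k=1}^Dm_kf^{k-1}$ is constant on an open subinterval of $(0,\pi)$, then all $m_k=0$.

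*Proof.* The sum is constant on $(0,\pi)$ by analyticity. Letting $\vartheta\to0$ shows that the constant is zero. The orbit $\vartheta_j=f^j(1)$ decreases to $0$, and $\vartheta_{j+1}/\vartheta_j\to1$.

If $m\ne0$, the orbit satisfies a nontrivial linear recurrence. Its translates then span a finite-dimensional complex space of sequences, all tending to zero. Eigenvectors of translation on this space are geometric sequences, so all eigenvalues have modulus below $1$. Then $\vartheta_j$ decays exponentially, which contradicts $\vartheta_{j+1}/\vartheta_j\to1$. ∎

Consider two isolated nodes whose features are unit vectors with inner product $\rho$. With shifts $\sigma\in\mathbb C^D$, their entries follow the scalar recursion that starts from $\Sigma_0=K_0=\rho$ and continues by
$$r_k=\sqrt{1-\Sigma_{k-1}^2},\qquad \theta_k=\arccos\Sigma_{k-1},\qquad w_k=1-\theta_k/\pi+\sigma_k,$$
$$\Sigma_k=w_k\Sigma_{k-1}+r_k/\pi,\qquad K_k=w_kK_{k-1}+\Sigma_k.$$
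Let $\delta$ be the derivative in the direction $\sigma$ at zero shift, and put $\chi_\sigma(\rho)=\delta K_D$.

**Lemma C.2.** If $\chi_\sigma$ vanishes on $(0,1)$, then $\sigma=0$.

*Proof.* All quantities below are taken at zero shift. Let $\mathbb F_k$ be the field of meromorphic germs at $\rho=1/2$ that are algebraic over $\mathbb C(\rho,\theta_1,\dots,\theta_k)$. By induction, $\Sigma_k,K_k,\delta\Sigma_k,\delta K_k$ lie in $\mathbb F_k$, while
$$r_k,\qquad\delta r_k,\qquad\delta w_k=\sigma_k+\frac{\delta\Sigma_{k-1}}{\pi r_k},\qquad e^{\mathrm i\theta_k}=\Sigma_{k-1}+\mathrm ir_k$$
lie in $\mathbb F_{k-1}$. Lemma C.1 and (2) give $\operatorname{trdeg}_{\mathbb C}\mathbb F_k=k+1$. Hence $w_k\notin\mathbb F_{k-1}$.

Put $J_k=K_k+(D-k)\Sigma_k$. Then $J_k=w_kJ_{k-1}+(D-k+1)r_k/\pi$, so
$$\delta J_k=w_k\,\delta J_{k-1}+\big(J_{k-1}\,\delta w_k+(D-k+1)\,\delta r_k/\pi\big).$$
The bracket and $\delta J_{k-1}$ lie in $\mathbb F_{k-1}$. Thus $\delta J_k=0$ implies $\delta J_{k-1}=0$. Since $\delta J_D=\chi_\sigma=0$, every $\delta J_k$ vanishes.

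If $k$ were the first index with $\sigma_k\ne0$, we would have $\delta J_k=\sigma_kJ_{k-1}$. This is nonzero, because $J_{k-1}>0$ for $\rho>0$. ∎

### C.2 Star inputs

A sketched aggregation matrix has low rank, so we need a substitute for $M=I$. Choose one or two *hubs* in each graph, and choose $S$ so that $S^\top S$ is the coordinate projection onto the hubs. Join each other node $p$ to one hub $\hat p$ of its graph by an edge of weight $\beta_p>0$, and use no other edges. For a hub, put $\hat p=p$ and $\beta_p=1$. Give the hubs nonzero features.

Row $p$ of $M$ then has a single nonzero entry, $\beta_p$ in column $\hat p$. The hubs evolve as isolated nodes, and each aggregation makes $p$ a positive multiple of $\hat p$. Since (3) is homogeneous under positive rescaling of a node,
$$\theta_k(p,q)=f^{k-1}\big(\angle(h_{\hat p},h_{\hat q})\big).\tag{5}$$

### C.3 Proof of Lemma 5.3

**Part 1.** By Lemma 4.1, the combination is constant on all of $\mathcal D$. By density and continuity, it takes the same value at every input for which all the $P_k(p,p)$ are positive.

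Fix $\{u,v\}\in\mathcal P$ and unit vectors $e,e'$ at an angle $\vartheta\in(0,\pi)$. We evaluate the combination at four inputs.

- In the weighted and edgeless settings, take $M=I$. Let each of $h_u,h_v$ be $e$ or $e'$, and keep the other features fixed and nonzero.
- In the sketched setting, take a star input in which the graphs of $u$ and $v$ each have two hubs, different from $u$ and $v$, with features $e$ and $e'$. Attach each of $u,v$ to either hub of its graph, keep everything else fixed, and use (5).

In the alternating sum of the four values, every term cancels unless it involves both $u$ and $v$. With $\psi=\sum_km_k(u,v)f^{k-1}$, what remains is $2\psi(0)-2\psi(\vartheta)=0$. So $\psi$ is constant, and Lemma C.1 applies.

**Part 2.** Let $\delta\mathsf K$ be the derivative in the statement. By analyticity it vanishes on $\mathcal D$. Write $\tau(u,v)\in\mathbb C^D$ for the shifts of one pair.

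In the weighted and edgeless settings, take $M=I$. Then
$$0=\mathbf 1^\top\delta\mathsf K\,\mathbf 1=2\sum_{\{u,v\}}\|h_u\|\,\|h_v\|\,\chi_{\tau(u,v)}\big(\cos\angle(h_u,h_v)\big).$$
The norms can be varied independently while the angles stay fixed, so every summand vanishes. Lemma C.2 gives $\tau=0$.

In the sketched setting, fix $u\in V_i$ and $v\in V_j$ with $i\ne j$. Entries within a graph are not shifted. Hence $\delta\mathsf K_{ij}$ is continuous wherever all $P_k(p,p)$ are positive and all angles between $V_i$ and $V_j$ lie in $(0,\pi)$. It therefore vanishes at star inputs where $u$ and $v$ are the only hubs of their graphs and have unit features with inner product $\rho\in(0,1)$.

At such an input, each aggregation reads only entry $(u,v)$ of block $(i,j)$. Thus
$$0=\delta\mathsf K_{ij}=\sum_{p\in V_i,\,q\in V_j}\beta_p\beta_q\,\chi_{\sigma^{pq}}(\rho),$$
where $\sigma^{pq}$ agrees with $\tau(u,v)$ in its first $D-R$ coordinates and with $\tau(p,q)$ in its last $R$. Letting the edge weights tend to zero leaves $\chi_{\tau(u,v)}(\rho)=0$. Lemma C.2 gives $\tau(u,v)=0$. ∎

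## D Third derivatives

### D.1 Bound on the border rank

We first record a form of Strassen's truncation argument [Str73].

**Lemma D.1.** Suppose the inputs and shifts of a circuit of size $s$ are affine functions of variables $\xi$. Then the third derivative tensor in $\xi$ of any output has rank at most $3s$.

*Proof.* Up to an added affine function of $\xi$, each gate is $\varphi_j(\ell_j)$, where $\ell_j$ is affine in $\xi$ and the earlier gates. Let a superscript $[k]$ denote the degree-$k$ part of a Taylor series, and put $\mu_j=\ell_j^{[1]}$. Then
$$g_j^{[2]}=\varphi_j'\,\ell_j^{[2]}+\tfrac12\varphi_j''\,\mu_j^2,\qquad g_j^{[3]}=\varphi_j'\,\ell_j^{[3]}+\varphi_j''\,\mu_j\,\ell_j^{[2]}+\tfrac16\varphi_j'''\,\mu_j^3,$$
where the derivatives of $\varphi_j$ are constants. By induction, every quadratic part lies in the span of $\mu_1^2,\dots,\mu_s^2$, and every cubic part has the form $\sum_j\mu_j^2\tilde\mu_j$ with linear forms $\tilde\mu_j$. The polarization of each summand has rank at most $3$. ∎

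*Proof of Lemma 5.6.* For $\alpha\in\mathbb R^n$, let $T(x,\alpha)$ be the third derivative tensor in $(x,\tau)$ of $\alpha^\top\mathsf K(x;\tau)\alpha$ at $(x,0)$. We first show that its rank is at most $6s$ on a nonempty open set of pairs $(x,\alpha)$.

If the circuit computes $\mathsf K$, this follows directly from Lemmas 5.4 and D.1. If it computes $\mathsf K^{-1}y$, then $2n$ further gates give $y^\top\mathsf K^{-1}y$, and $2n\le s$ by Theorem 5.5. So it remains to treat a circuit of size at most $2s$ for $y^\top\mathsf K^{-1}y$.

Fix $(x_1,y_1)$ near the base point, and put $\alpha=\mathsf K(x_1)^{-1}y_1$. In the shifted circuit of Lemma 5.4, substitute for $y$ the first-order Taylor polynomial of $\mathsf K(x;\tau)\alpha$ at $(x_1,0)$. This substitution is affine. Writing $\mathsf K=\mathsf K(x;\tau)$, we have
$$y^\top\mathsf K^{-1}y=2\alpha^\top y-\alpha^\top\mathsf K\alpha+(y-\mathsf K\alpha)^\top\mathsf K^{-1}(y-\mathsf K\alpha).$$
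The first term is affine, and the last has no Taylor terms of degree below four. So the third derivative tensor of the output is $-T(x_1,\alpha)$, and Lemma D.1 bounds its rank by $6s$. The pairs $(x_1,\alpha)$ obtained in this way fill an open set.

Finally, take any polynomial that vanishes on the tensors of border rank at most $6s$. Its value at $T(x,\alpha)$ is analytic on the connected set $\mathcal D\times\mathbb R^n$ and vanishes on an open subset, so it vanishes everywhere. Setting $\alpha=\mathbf 1$ completes the proof. ∎

### D.2 Finding the matrix products

*Proof of Lemma 5.7.* We use two observations. First, the shifts $\tau_D$ enter only in the last use of (3). Hence
$$\frac{\partial F}{\partial\tau_D(u,v)}=2G(u,v),\qquad\text{where }G=P_D+Q_D.\tag{6}$$

Second, view one unshifted layer as a map $(P,Q)\mapsto(\Sigma,K)$ on an off-diagonal entry, with the diagonal entries fixed. From $\partial r/\partial P=-P/r$ and $\partial w/\partial P=1/(\pi r)$ we get
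$$\frac{\partial\Sigma}{\partial P}=\frac{\partial K}{\partial Q}=w,\qquad\frac{\partial K}{\partial P}=w+\frac Q{\pi r},\qquad\frac{\partial\Sigma}{\partial Q}=0.\tag{7}$$
The conditions $P,Q,r>0$ pass from each layer to the next. Under these conditions, (7) shows that the value of $P+Q$ after any number of layers, including none, has positive partial derivatives in the initial $P$ and $Q$.

Fix unit vectors $e,e'$ with $\langle e,e'\rangle=1/2$.

**Part 1. Aggregation.** In each graph $i\le\lfloor n/2\rfloor$, choose disjoint sets $U_i,U_i'$ of $\lfloor N/2\rfloor$ nodes. Let $W$ be the set of nodes of the remaining graphs. Let $k=D-R$ be the layer just before the last aggregation. Since $L\ge2$, we have $k\ge1$.

At a point of $\mathcal D$ with $A=I$, restrict the three arguments of $T(x)$ to the three groups of coordinates
$$B_{uu'}=A_{uu'},\qquad Y_{u'v}=\tau_k(u',v),\qquad X_{uv}=\tau_D(u,v),$$
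where $u\in U_i$, $u'\in U_i'$, $v\in W$ and $i\le\lfloor n/2\rfloor$. By (6), the coefficient of $X_{uv}$ is twice the mixed derivative of $G(u,v)$ in $B$ and $Y$.

No aggregation follows the one that forms $P_{k+1}$ and $Q_{k+1}$. Therefore
$$G(u,v)=\Psi\big(P_{k+1}(u,v),\,Q_{k+1}(u,v),\,P_{k+1}(u,u),\,P_{k+1}(v,v)\big)$$
for a fixed analytic function $\Psi$. The last two arguments do not depend on $Y$. Since $v$ remains isolated,
$$P_{k+1}(u,v)=\Sigma_k(u,v)+\sum_{u'\in U_i'}B_{uu'}\,\Sigma_k(u',v),$$
and the same formula expresses $Q_{k+1}$ through $K_k$. By (3), the entire contributions of $Y$ to these two arguments are
$$\sum_{u'\in U_i'}B_{uu'}Y_{u'v}\,P_k(u',v)\qquad\text{and}\qquad\sum_{u'\in U_i'}B_{uu'}Y_{u'v}\,(P_k+Q_k)(u',v).$$
Both vanish at $B=0$. So the restricted tensor is
$$2\sum_{i\le\lfloor n/2\rfloor}\ \sum_{u\in U_i,\ u'\in U_i',\ v\in W}\gamma_{uu'v}\,B_{uu'}Y_{u'v}X_{uv},$$
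where
$$\gamma_{uu'v}=\partial_1\Psi\cdot P_k(u',v)+\partial_2\Psi\cdot(P_k+Q_k)(u',v).$$
Everything here is evaluated at $A=I$ and $\tau=0$, with the derivatives of $\Psi$ taken at the pair $(u,v)$.

Now move within $\mathcal D$, keeping $A=I$, so that the features of all nodes in the sets $U_i\cup U_i'$ tend to $e$ and those in $W$ tend to $e'$. The coefficient $\gamma_{uu'v}$ involves only the pairs $(u,v)$ and $(u',v)$, whose angles stay away from $0$ and $\pi$. All the coefficients therefore tend to the same number, which is positive by (7). Different values of $i$ use disjoint variables in all three groups. Up to a nonzero scalar, the limit is the claimed direct sum.

**Part 2. Features.** Split $V$ into sets $U$ and $W$ of sizes $\lfloor nN/2\rfloor$ and $\lceil nN/2\rceil$, and take $M=I$. Restrict the arguments of $T(x)$ to the following three groups:

- changes $\xi_u$ of $h_u$, for $u\in U$;
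- changes $\xi'_v$ of $h_v$, for $v\in W$;
- the shifts $X_{uv}=\tau_D(u,v)$, for $u\in U$ and $v\in W$.

Confine every $\xi_u$ and $\xi'_v$ to the $(d-2)$-dimensional space $\{e,e'\}^\perp$.

We have $G(u,v)=\|h_u\|\|h_v\|\,G_0(\cos\angle(h_u,h_v))$ for an analytic function $G_0$, and $G_0'(1/2)>0$ by (7). At $h_u=e+\xi_u$ and $h_v=e'+\xi_v'$, the norms are $1+O(\|\xi_u\|^2)$ and $1+O(\|\xi'_v\|^2)$, and the inner product is $\frac12+\langle\xi_u,\xi_v'\rangle$.

Let $h_u\to e$ on $U$ and $h_v\to e'$ on $W$, within $\mathcal D$. By (6), the restricted tensor tends to
$$2G_0'(1/2)\sum_{u\in U,\ v\in W}X_{uv}\,\langle\xi_u,\xi_v'\rangle,$$
which is a nonzero multiple of $\langle|U|,d-2,|W|\rangle$. ∎
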